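\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}_h}
\newcommand{\OO}{\mathcal{O}_\star}
\newcommand{\Lb}{\overline{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal weak orders of modified equations for stochastic gradient schemes with additive noise}
\author{Claude}
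\date{Autonomous unpublished manuscript}
\subjclass{60H35; 65C30; 65K10; 35B27}
\keywords{stochastic gradient schemes; modified objective functions; order barriers; homogenization}

\begin{document}

\begin{abstract}
Br\'ehier, Dambrine and En-Nebbazi proved that a stochastic gradient scheme with time-step size $h$ is approximated at weak order two, uniformly in time, by a stochastic differential equation built on a convex modified objective function. We determine how far this order can be raised in the following setting. The objective function $F$ is smooth and strongly convex, with bounded derivatives of order two and higher. The noise is Gaussian with a constant invertible covariance. The competing equations are autonomous, with diffusion coefficient $\sqrt h\,\Sigma$, where $\Sigma$ is bounded, elliptic and Lipschitz continuous uniformly in $h$. No expansion of their coefficients in powers of $h$ is assumed.

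Suppose that the Hessians of $F$ and $|\nabla F|^2$ fail to commute at some point. Then the best order is two if the drift is the negative gradient of a convex function, three if it is a gradient which is locally bounded uniformly in $h$, and four if it is any vector field with such a bound. We also find the sharp interpolation between the first two cases. The upper bounds are uniform in time, and the lower bounds already hold on the time interval $[0,1]$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A common way to study an optimization algorithm is to replace it by a differential equation whose coefficients depend on the time-step size $h$. For the gradient descent algorithm applied to $F:\R^d\to\R$, the first correction to the gradient flow gives another gradient flow, that of the modified objective function
\[
F^h=F+\frac h4|\nabla F|^2 .
\]
At this level of accuracy, the discretization only changes the function being minimized, and the tools of convex optimization remain available as long as $F^h$ is convex.

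The same function appears for the stochastic gradient scheme
\[
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma\gamma_{n+1},
\]
where the $\gamma_n$ are independent standard Gaussian vectors. The modified equation
\begin{equation}\label{eq:order2}
dY(t)=-\nabla F^h(Y(t))\,dt+\sqrt h\,\sigma\,dW(t)
\end{equation}
has weak order two on bounded time intervals, see~\cite{LiTaiE} and also~\cite{DDPR,Perko}. For strongly convex $F$, second order estimates which are uniform in time were obtained in~\cite{Feng,LiWang} for bounded gradient noise, and by Br\'ehier, Dambrine and En-Nebbazi~\cite{BDE} for Gaussian noise, with $\sigma$ possibly depending on time and position. The key hypothesis of~\cite{BDE} is that $F^h$ is strongly convex uniformly in $h$.

In this article we ask whether a better modified objective function, or a better equation of any kind, gives a higher order. We take $\sigma$ constant and invertible, and consider the equations
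\begin{equation}\label{eq:SDE}
dY(t)=b(Y(t))\,dt+\sqrt h\,\Sigma(Y(t))\,dW(t).
\end{equation}
The coefficients may depend on $h$ in any way, provided that $\Sigma$, $\Sigma^{-1}$ and $D\Sigma$ stay bounded.

The earlier obstructions that we know of come from comparing coefficients in power series. This is how Shardlow~\cite{Shardlow} found limits to the order of modified equations for the Euler--Maruyama scheme. See also~\cite{Zygalakis}, where linear problems are shown to have exact modified equations, and~\cite[Section~3.3]{LiShen} for stochastic gradient descent with general noise. In the same spirit, the third order modified vector field of gradient descent, written out in~\cite{Rosca}, is in general not a gradient, see for instance~\cite{CattaneoShigida}. Such computations do not apply to coefficients which oscillate on a scale depending on $h$. We shall see that this matters: a gradient drift can reach order three, although the formal third order drift is not a gradient.

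Assume that $F$ is smooth and strongly convex, with bounded derivatives of order two and higher, and that the Hessians of $F$ and $|\nabla F|^2$ fail to commute somewhere in a ball $\B$. Let $\Err$ be the weak error at the grid times in $[0,1]$, for initial values in $\B$ and a fixed finite family of smooth test functions. Our first main result, Theorem~\ref{theo:1}, concerns drifts $b=-\nabla G$ which are bounded on $\B$ uniformly in $h$. It states that
\begin{equation}\label{eq:intro}
\Err\cdot\bigl(h+\|\nabla G-\nabla F\|_{L^1(\B)}\bigr)\ge c\,h^3 .
\end{equation}
Thus a modification of the gradient of size $h$ cannot beat order two, however irregular it is, and a bounded modification cannot beat order three. If moreover $\nabla^2G\ge-\Lambda I_d$ with $\Lambda\ge1$, then $\Err\ge ch^2/\sqrt\Lambda$. For convex $G$ we obtain $\Err\ge ch^2$ with no bound on $\nabla G$. The order found in~\cite{BDE} is therefore optimal among convex modified objective functions, even when the diffusion coefficient is modified too.

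Theorem~\ref{theo:2} drops the gradient structure. For drifts bounded on $\B$ uniformly in $h$, it gives $\Err\ge ch^4$ as soon as $F$ is not quadratic on $\B$. Theorem~\ref{theo:3} constructs equations which attain all these bounds uniformly in time, with $\Lambda$ ranging up to order $h^{-2}$. It also shows that the hypothesis on the Hessians is the right one: if they commute everywhere, a convex modified objective function reaches order three.

The main point in the proof of~\eqref{eq:intro} is a cancellation. The effect of an oscillating drift on large scales is described by a tensor with three indices. Up to small errors, this tensor is symmetric in one pair of indices because the drift is a gradient, and antisymmetric in another pair because the noise is elliptic. Hence it is small. The tools around this observation are classical. The antisymmetry is a Rellich identity, the expansion of the scheme follows the weak backward error analysis of~\cite{DebusscheFaou,Feng}, and we pass from grid times to all times with the argument of the zero-two law~\cite{OrnsteinSucheston,Foguel}. The third order construction uses the fact that a rough potential lowers the mobility of a diffusion~\cite{Zwanzig}, the two-scale correctors of~\cite{BLP}, and a decomposition into rank one matrices as in~\cite{Nash}.

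We do not treat noise which is degenerate or which depends on time or position. Nonconvex modified objective functions whose gradients blow up as $h\to0$ are not covered either.

Section~\ref{sec:setting} gives the setting and Section~\ref{sec:results} the main results. Section~\ref{sec:aux} collects auxiliary results. The three theorems are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}, and Appendix~\ref{app} justifies the expansion of the scheme.

\section{Setting}\label{sec:setting}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $x\cdot y$ or $\langle x,y\rangle$ for the inner product, $M^\star$ for the transpose, and $M:M'=\Tr(M^\star M')$. The letters $\alpha,\beta$ denote multi-indices. The class $\Pol$ consists of the smooth functions on $\R^d$ which, together with all their derivatives, grow at most polynomially. The process $W$ is a standard Wiener process in $\R^d$. Positive constants $c,C$ may change from one occurrence to the next and never depend on $h$.

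\subsection{The scheme and the assumptions}

Given $x\in\R^d$ and $h\in(0,1)$, the scheme is
\begin{equation}\label{eq:scheme}
X_{n+1}^x=X_n^x-h\nabla F(X_n^x)+h\sigma\gamma_{n+1},\qquad X_0^x=x .
\end{equation}

\begin{ass}[Objective function and noise]\label{ass:F}
The function $F$ is smooth, its derivatives of every order $k\ge2$ are bounded, and $\nabla^2F\ge\mu I_d$ for some $\mu>0$. The matrix $\sigma$ is constant and invertible.
\end{ass}

Let $x^\star$ be the minimizer of $F$. We set $f=-\nabla F$, $H=\nabla^2F$, $a=\sigma\sigma^\star$, and
\[
J=\sum_{k=1}^d(\partial_kF)\,\partial_kH,\qquad \Theta=HJ-JH .
\]
Since $\nabla^2|\nabla F|^2=2H^2+2J$, the matrix $\Theta(x)$ vanishes if and only if the Hessians of $F$ and $|\nabla F|^2$ commute at $x$. An open ball $\B\subset\R^d$ of initial values is fixed from now on.

\begin{ass}[Non-commuting Hessians]\label{ass:Theta}
The mapping $\Theta$ is not identically zero on $\B$.
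\end{ass}

This assumption requires $d\ge2$, and it implies that $D^3F$ is not identically zero on $\B$.

\begin{exam}\label{ex}
Let $d\ge2$, $0\in\B$, and $F(x)=\frac12\sum_jjx_j^2+s\,\psi(x)\sin(x_1+\dots+x_d)$, where $\psi\in\mathcal C_c^\infty(\R^d)$ equals $1$ near $0$ and $s>0$ is small. Then $H(0)={\rm diag}(1,\dots,d)$ and all entries of $J(0)$ equal $-ds^2$, so that $\Theta(0)\ne0$. Since $J$ has compact support, $F^h$ is uniformly strongly convex for small $h$. This function satisfies both our assumptions and those of~\cite{BDE}.
\end{exam}

\subsection{Modified equations and their weak error}

\begin{defi}
Let $K\ge1$. A pair $(b,\Sigma)$ of smooth mappings $b:\R^d\to\R^d$ and $\Sigma:\R^d\to\R^{d\times d}$ is $K$-admissible if the solutions of~\eqref{eq:SDE} do not explode, and if $|\Sigma|$, $|\Sigma^{-1}|$ and $|D\Sigma|$ are at most $K$ on $\R^d$.
\end{defi}

Smoothness is only qualitative here: no bound is imposed on the derivatives of $b$. Let $Y_x$ be the solution of~\eqref{eq:SDE} with $Y_x(0)=x$. Its generator is
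\[
L=b\cdot\nabla+\frac h2A:\nabla^2,\qquad A=\Sigma\Sigma^\star .
\]
Fix $\chi\in\mathcal C_c^\infty(\R^d)$ with $0\le\chi\le1$, equal to $1$ on $\B$ and on the unit ball. With the test functions $\varphi_\alpha(x)=\chi(x)x^\alpha$, define
\[
\Err(b,\Sigma)=\max_{|\alpha|\le3}\ \sup_{x\in\B}\ \max_{nh\le1}\ \bigl|\E[\varphi_\alpha(X_n^x)]-\E[\varphi_\alpha(Y_x(nh))]\bigr| .
\]

\section{Main results}\label{sec:results}

\subsection{Lower bounds}

In the next two theorems, $c$ and $h_0$ depend only on $F,\sigma,\B,\chi$ and $K$.

\begin{theo}\label{theo:1}
Let Assumptions~\ref{ass:F} and~\ref{ass:Theta} hold, and let $K\ge1$. There exist $c,h_0>0$ such that, for all $h\in(0,h_0)$ and all $K$-admissible pairs $(-\nabla G,\Sigma)$, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $|\nabla G|\le K$ on $\B$, then
\[
\Err(-\nabla G,\Sigma)\ge\frac{c\,h^3}{h+\|\nabla G-\nabla F\|_{L^1(\B)}} .
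\]
\item If $|\nabla G|\le K$ and $\nabla^2G\ge-\Lambda I_d$ on $\B$, for some $\Lambda\ge1$, then $\Err(-\nabla G,\Sigma)\ge ch^2/\sqrt\Lambda$.
\item If $G$ is convex on $\R^d$, then $\Err(-\nabla G,\Sigma)\ge ch^2$.
\end{enumerate}
\end{theo}

\begin{theo}\label{theo:2}
Let Assumption~\ref{ass:F} hold, and let $K\ge1$. There exist $c,h_0>0$ such that, for all $h\in(0,h_0)$ and all $K$-admissible pairs $(b,\Sigma)$ with $|b|\le K$ on $\B$, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $D^3F$ is not identically zero on $\B$, then $\Err(b,\Sigma)\ge ch^4$.
\item If $\Sigma=\sigma$, then $\Err(b,\Sigma)\ge ch^2$.
\end{enumerate}
\end{theo}

\subsection{Uniform in time error estimates}

We say that a family of pairs $(b,\Sigma)$ has \emph{uniform accuracy $\theta$} if, for every $\varphi\in\Pol$, there exist $C$ and $p$, common to the whole family, such that
\begin{equation}\label{eq:accuracy}
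\sup_{n\in\N}\bigl|\E[\varphi(X_n^x)]-\E[\varphi(Y_x(nh))]\bigr|\le C(1+|x|)^p\,\theta,\qquad\forall~x\in\R^d .
\end{equation}
This implies $\Err(b,\Sigma)\le C\theta$. Set $\sigma^h=(I_d+\frac h2H)\sigma$.

\begin{theo}\label{theo:3}
Let Assumption~\ref{ass:F} hold. There exist $K\ge1$ and $h_0>0$ such that, for $h\in(0,h_0)$, there are $K$-admissible pairs of the following types, all with $|b|\le K$ on $\B$.
\begin{enumerate}[label=(\roman*)]
\item A pair $(-\nabla G,\sigma)$ with $\nabla^2G\ge\frac\mu2I_d$ and uniform accuracy $h^2$. If $\Theta=0$ on $\R^d$, also a pair $(-\nabla G,\sigma^h)$ with $\nabla^2G\ge\frac\mu2I_d$ and uniform accuracy $h^3$.
\item For each $\eta\in[h,1]$, a pair $(-\nabla G,\sigma^h)$ with
\[
\sup_{\B}|\nabla G-\nabla F|\le\frac{Kh}{\eta},\qquad\sup_{\R^d}|\nabla^2G|\le\frac K{\eta^2},
\]
and uniform accuracy $h^2\eta$. The constants in~\eqref{eq:accuracy} do not depend on $\eta$.
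\item A pair $(b,\Sigma)$ with $|Db|\le K$ on $\R^d$ and uniform accuracy $h^4$.
\end{enumerate}
\end{theo}

The first statement in (i) is a variant of~\cite[Proposition~6.2]{BDE}, included for comparison.

\subsection{Comparison of the bounds}

Let Assumptions~\ref{ass:F} and~\ref{ass:Theta} hold and let $K$ be large enough. Up to constant factors, the infimum of $\Err$ over the $K$-admissible pairs in each class is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
Class of modified equations & Best weak error\\ \hline
$|b|\le K$ on $\B$, and $\Sigma=\sigma$ & $h^2$\\
$b=-\nabla G$ with $G$ convex & $h^2$\\
$b=-\nabla G$ with $|b|\le K$ on $\B$ & $h^3$\\
$|b|\le K$ on $\B$ & $h^4$
\end{tabular}
\end{center}
Within the third class, an order $2+s$ with $0<s\le1$ requires a modification of the gradient of size at least $ch^{1-s}$, and an eigenvalue of $\nabla^2G$ below $-ch^{-2s}$ at some point. Theorem~\ref{theo:3}(ii) with $\eta=h^s$ shows that both exponents are sharp.

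\section{Auxiliary results}\label{sec:aux}

From now on Assumption~\ref{ass:F} holds and $h$ is small enough.

\subsection{Expansion of the scheme}

Let $S_h\psi(x)=\E[\psi(X_1^x)]$. Taylor's formula turns $S_h$ into a formal power series in $h$, whose terms are differential operators with coefficients in $\Pol$. Let $Z=\frac12a:\nabla^2$ and $D_h=f_h\cdot\nabla$, where
\[
f_h=-\nabla F-\frac h2H\nabla F-h^2\Bigl(\frac1{12}J\nabla F+\frac13H^2\nabla F\Bigr)+\cdots
\]
is the formal modified vector field of the explicit Euler scheme~\cite[Chapter~IX]{HLW}. It is defined by the identity $e^{hD_h}\psi(x)=\psi(x+hf(x))$. Then $S_h=e^{hD_h}e^{h^2Z}$ as formal series, and the Baker--Campbell--Hausdorff formula gives, modulo $h^5$,
\begin{equation}\label{eq:BCH}
\frac1h\log S_h=D_h+hZ+\frac{h^2}2[D_h,Z]+\frac{h^3}{12}[D_h,[D_h,Z]]+\frac{h^4}{12}[Z,[Z,D_h]] .
\end{equation}
All these operators vanish on constants. The last one has order at most three, and the others have order at most two. The truncation of~\eqref{eq:BCH} after the power $h^4$ can thus be written
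\[
\Lb=\sum_{j=0}^4h^jL_j=V\cdot\nabla+\frac h2\,\overline a:\nabla^2+h^4\sum_{|\beta|=3}\Gamma_\beta\,\partial^\beta .
\]
Here $V$ and the symmetric matrix $\overline a$ are polynomials in $h$ with coefficients in $\Pol$, and $\Gamma_\beta\in\Pol$ does not depend on $h$.

\begin{lemma}\label{lem:coeff}
Let $F_2=\frac1{12}\langle H\nabla F,\nabla F\rangle-\frac14a:H$. As polynomials in $h$,
\begin{align}
V&=-\nabla(F^h+h^2F_2)-\frac{h^2}6H^2\nabla F+O(h^3),\label{eq:V}\\
\overline a&=a+\frac h2(Ha+aH)+O(h^2),\label{eq:abar}\\
DV-DV^\star&=-\frac{h^2}6\Theta+O(h^3).\label{eq:curl}
\end{align}
Moreover, if $D^3F(x)\ne0$, then $\Gamma_\beta(x)\neq0$ for some $\beta$.
\end{lemma}

\begin{proof}
One has $[f\cdot\nabla,Z]=(Ha):\nabla^2+\frac12\nabla(a:H)\cdot\nabla$ and $\nabla\langle H\nabla F,\nabla F\rangle=J\nabla F+2H^2\nabla F$. With~\eqref{eq:BCH}, this gives~\eqref{eq:V} and~\eqref{eq:abar}. The Jacobian matrix of $H^2\nabla F$ is
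\[
\sum_k(H\nabla F)_k\,\partial_kH+HJ+H^3 .
\]
The first and last terms are symmetric, whence~\eqref{eq:curl}. Taking one more commutator with $Z$ gives $\sum_\beta\Gamma_\beta\xi^\beta=-\frac1{12}D^3F.(a\xi,a\xi,\xi)$. In an orthonormal basis where $a={\rm diag}(a_1,\dots,a_d)$, the coefficient of $\xi_i\xi_j\xi_k$ in this cubic form is a nonzero multiple of $(a_ia_j+a_ja_k+a_ka_i)\,\partial_i\partial_j\partial_kF$. Since the $a_i$ are positive, the last claim follows.
\end{proof}

For a smooth function $g$ of $(t,x)\in[0,\infty)\times\R^d$, we write $g=\OO(\theta)$ if $g$ and each of its partial derivatives are bounded by $C\theta e^{-\mu t/2}(1+|x|)^p$. The constants $C,p$ may depend on the derivative, but not on $h$ or on the parameter $\eta$ of Theorem~\ref{theo:3}. We use the same notation for functions of an additional periodic variable.

\begin{lemma}\label{lem:u}
For each $\varphi\in\Pol$ there is a function $u=\sum_{j=0}^4h^ju_j$, where the $u_j(t,x)$ are smooth and independent of $h$, such that $u(0,\cdot)=\varphi$, $\nabla u=\OO(1)$, $\partial_tu-\Lb u=\OO(h^5)$, and
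\begin{equation}\label{eq:expansion}
\sup_{n\in\N}\bigl|\E[\varphi(X_n^x)]-u(nh,x)\bigr|\le C(1+|x|)^ph^5 .
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app}. We denote by $u^\alpha$ the function associated with $\varphi_\alpha$.

\subsection{The error between grid times}\label{sec:local}

Fix $\bar x\in\B$, let $B_s$ be the open ball with center $\bar x$ and radius $s$, and choose $r>0$ with $B_{5r}\subset\B$. In the rest of this section, $(b,\Sigma)$ is $K$-admissible and
\begin{equation}\label{eq:localbound}
|b|\le K\quad\text{on }B_{4r}.
\end{equation}
Constants, including those in $O(\cdot)$, depend on this pair only through $K$. Set
\[
\eps=\Err(b,\Sigma)+h^5 ,
\]
and note that $\eps\le C$ because the test functions are bounded.

At $t=0$ and for $x\in\B$, the square matrix $\bigl(\partial^\beta u^\alpha(t,x)\bigr)_{1\le|\alpha|,|\beta|\le3}$ is triangular with diagonal entries $\alpha!$. We fix $T\le\min(1,\frac r{2K})$, independent of $h$, such that it has a uniformly bounded inverse on $[0,T]\times B_{2r}$.

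It is convenient to make the coefficients periodic. Let $\chi_0\in\mathcal C_c^\infty(B_{4r})$ take values in $[0,1]$ and equal $1$ on $B_{3r}$. Replace $b$ by $\chi_0b$ and $A$ by $\chi_0A+(1-\chi_0)I_d$ on the cube of side $10r$ centered at $\bar x$, and extend them periodically. Before time $T$, a solution started in $B_{2r}$ can leave $B_{3r}$ only if its martingale part reaches $r/2$, which has probability at most $Ce^{-c/h}$. The change of coefficients thus alters $\E[\varphi_\alpha(Y_x(t))]$ by $O(h^5)$ on $[0,T]\times B_{2r}$.

We keep the notation $b,A,L$ for the periodic coefficients and their generator, and denote the semigroup by $P_t$. In divergence form,
\[
L=\mathcal A+\tilde b\cdot\nabla,\qquad\mathcal A=\frac h2\dv(A\nabla\,\cdot\,),\qquad\tilde b=b-\frac h2\dv A,
\]
where $A\ge cI_d$ and $|A|+|DA|+|\tilde b|\le C$. Define $e^\alpha(t,x)=P_t\varphi_\alpha(x)-u^\alpha(t,x)$. By~\eqref{eq:expansion},
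\begin{equation}\label{eq:grid}
|e^\alpha(nh,x)|\le C\eps\qquad\text{for }nh\le T,\ x\in B_{2r}.
\end{equation}

\begin{lemma}\label{lem:alltimes}
Let $I=(T/4,T/2)$. Then $|e^\alpha|\le C\eps$ on $I\times B_{2r}$ for all $|\alpha|\le3$.
\end{lemma}

\begin{proof}
\emph{Step 1: minorization.} We use Aronson's lower bound~\cite[Theorem~7]{Aronson}. For a uniformly elliptic operator in divergence form with bounded coefficients and bounded drift, it bounds the transition density from below by a Gaussian kernel on bounded time intervals, with constants depending only on the dimension, the interval and these bounds. The generator of the rescaled process $h^{-1}(Y_x(ht)-x)$ is of this type, uniformly in $h$ and $x$. Hence there is a constant $\kappa_0\in(0,1)$ such that
\[
P_t(x,\cdot)\ge\kappa_0R(x,\cdot)\qquad\text{for }t\in[h,2h],\ x\in\R^d,
\]
where $R(x,\cdot)$ is the uniform law on the ball with center $x$ and radius $h$.

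\emph{Step 2: finite differences in time.} Let $s\in[0,h]$ and $M=\frac12({\rm Id}+P_s)$. We have both $P_{h+s}\ge\kappa_0R$ and $P_{h+s}=P_hP_s\ge\kappa_0RP_s$. Therefore $P_{h+s}=\kappa_0RM+(1-\kappa_0)R'$ for some Markov kernel $R'$. Since $M$ commutes with the semigroup,
\[
P_{h+s}^n=\kappa_0R\,P_{h+s}^{n-1}M+(1-\kappa_0)R'P_{h+s}^{n-1}.
\]
By induction, there are Markov kernels $R_{n,k}$ such that
\[
P_{h+s}^n=\sum_{k=0}^n\binom nk\kappa_0^k(1-\kappa_0)^{n-k}R_{n,k}M^k .
\]
In the operator norm on bounded functions,
\[
\|M^k({\rm Id}-P_s)\|\le2^{-k}\sum_j\Bigl|\binom kj-\binom k{j-1}\Bigr|\le C(k+1)^{-1/2}.
\]
Splitting $M^k$ into ten factors gives $\|M^k({\rm Id}-P_s)^{10}\|\le C(k+1)^{-5}$. The binomial weight of $\{k\le\kappa_0n/2\}$ is exponentially small in $n$, so $\|P_{h+s}^n({\rm Id}-P_s)^{10}\|\le Cn^{-5}$. With $n=\lfloor T/(10h)\rfloor$ we obtain
\[
\|P_t({\rm Id}-P_s)^{10}\|\le Ch^5\qquad\text{for }t\ge T/5,\ s\in[0,h].
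\]

\emph{Step 3: interpolation.} Fix $x\in B_{2r}$. By Step~2 and the smoothness of $u^\alpha$, the tenth differences of $e^\alpha(\cdot,x)$ with step at most $h$ are $O(h^5)$ on $[T/5,T]$. Whitney's theorem~\cite{Whitney} states that a continuous function on a compact interval, all of whose tenth differences are bounded by $\delta$, is within $C\delta$ of a polynomial of degree at most $9$, for an absolute constant $C$. Apply it on an interval $[nh,(n+10)h]$ which meets $I$. By~\eqref{eq:grid}, the polynomial is $O(\eps)$ at the grid points, and hence on the whole interval by Lagrange interpolation.
\end{proof}

\subsection{Correctors}

Write $L-\Lb=\sum_{1\le|\beta|\le3}c_\beta(x)\partial^\beta$. The coefficients $c_\beta$ need not be small when $\eps$ is small. The next proposition shows that each of them is, up to a small remainder, the image under $L$ of a small function.

\begin{propo}\label{propo:corrector}
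Let $1\le|\beta|\le3$, and let $\rho\in\mathcal C_c^\infty(B_{2r})$ be fixed. There exist smooth functions $z,g,g_0$ and a smooth vector field $g_1$, with compact supports in $B_{2r}$, such that
\begin{equation}\label{eq:corrector}
\rho\,c_\beta+Lz=g=g_0+h\dv g_1,\qquad|z|+|g_0|+|g_1|\le C\eps,\qquad\|g\|_{L^2}^2\le C\eps .
\end{equation}
\end{propo}

\begin{proof}
Fix $\zeta\in\mathcal C_c^\infty(I)$ with integral $1$. By the choice of $T$, there are functions $\lambda_\alpha(t,x)$, for $1\le|\alpha|\le3$, such that $\sum_\alpha\lambda_\alpha\partial^{\beta'}u^\alpha$ equals $\zeta\rho$ for $\beta'=\beta$ and vanishes for the other $\beta'$ with $1\le|\beta'|\le3$. They vanish outside the support of $\zeta\rho$, and their derivatives are bounded uniformly in $h$. The Kolmogorov equation and Lemma~\ref{lem:u} give
\begin{equation}\label{eq:e}
(\partial_t-L)e^\alpha=(L-\Lb)u^\alpha+O(h^5)\qquad\text{on }I\times B_{2r}.
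\end{equation}
Set $z=\sum_\alpha\int\lambda_\alpha e^\alpha\,dt$. Multiply~\eqref{eq:e} by $\lambda_\alpha$, sum over $\alpha$, and integrate in time. This yields
\[
g:=\rho\,c_\beta+Lz=\sum_\alpha\int\Bigl(e^\alpha(L-\partial_t)\lambda_\alpha+h\langle A\nabla\lambda_\alpha,\nabla e^\alpha\rangle\Bigr)dt+O(h^5).
\]
Since $\langle A\nabla\lambda_\alpha,\nabla e^\alpha\rangle=\dv(e^\alpha A\nabla\lambda_\alpha)-e^\alpha\dv(A\nabla\lambda_\alpha)$, Lemma~\ref{lem:alltimes} gives the decomposition of $g$ and the pointwise bounds.

For the last bound, let $\psi\in\mathcal C_c^\infty(I\times B_{2r})$ equal $1$ on the support of $\zeta\rho$. The right-hand side of~\eqref{eq:e} is bounded. Multiplying~\eqref{eq:e} by $\psi^2e^\alpha$ and integrating by parts in space and time, we get
\[
h\|\psi\nabla e^\alpha\|_{L^2}^2\le C\eps+C\eps\|\psi\nabla e^\alpha\|_{L^2}.
\]
Thus $h^2\|\psi\nabla e^\alpha\|_{L^2}^2\le C(h\eps+\eps^2)\le C\eps$, and the bound on $\|g\|_{L^2}$ follows.
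\end{proof}

\section{Proof of Theorem~\ref{theo:1}}\label{sec:proof1}

The strategy is to show that a small error forces $b-V$ to be small in the sense of distributions. This is in conflict with~\eqref{eq:curl} when $b$ is a gradient.

Choose $\bar x\in\B$ with $\Theta(\bar x)\ne0$. In Sections~\ref{sec:cancel} and~\ref{sec:i-ii} we assume~\eqref{eq:localbound} and use the periodic coefficients, so that $b=-\nabla G$ on $B_{3r}$. Fix $\rho\in\mathcal C_c^\infty(B_{2r})$ equal to $1$ on $B_r$, and set $w=\rho\,(b-V)$. Proposition~\ref{propo:corrector}, applied to the $d$ multi-indices of length one, provides vector fields $z$ and $g$ with the bounds~\eqref{eq:corrector} and with
\begin{equation}\label{eq:w}
w=-\mathcal Az+q,\qquad q=g-(\tilde b\cdot\nabla)z .
\end{equation}
Define $N=(\eps+\|Dz\|_{L^2}^2)^{1/2}$, so that $\|q\|_{L^2}\le CN$. Testing~\eqref{eq:w} against $z$ gives $h\|Dz\|_{L^2}^2\le C\eps(\|w\|_{L^1}+N)$. By Young's inequality,
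\begin{equation}\label{eq:energy}
N^2\le C\Bigl(\frac\eps h\bigl(h+\|w\|_{L^1}\bigr)+\frac{\eps^2}{h^2}\Bigr).
\end{equation}

\subsection{The cancellation}\label{sec:cancel}

\begin{lemma}\label{lem:cancel}
For each fixed $\psi\in\mathcal C_c^\infty(B_r)$, one has $\bigl|\int\psi\,w\bigr|\le C(N^2+hN)$.
\end{lemma}

\begin{proof}
Let $T_{ijk}=\int\psi\,w_i\,\partial_jz_k$, and write $\equiv$ for equality up to $O(N^2)$.

\emph{Symmetry in the first two indices.} On $B_r$ the field $w$ is bounded. Since $b$ is a gradient, $\partial_jw_i-\partial_iw_j=\partial_iV_j-\partial_jV_i$ is bounded there too. Hence
\[
T_{ijk}-T_{jik}=-\int z_k\bigl(\partial_j(\psi w_i)-\partial_i(\psi w_j)\bigr)=O(\eps)\equiv0 .
\]

\emph{Antisymmetry in the outer indices.} By~\eqref{eq:w} and integration by parts,
\begin{align*}
T_{ijk}+T_{kji}&\equiv-\int\psi\bigl(\mathcal Az_i\,\partial_jz_k+\mathcal Az_k\,\partial_jz_i\bigr)\\
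&=\frac h2\int\Bigl(\langle A\nabla z_i,\nabla\psi\rangle\partial_jz_k+\langle A\nabla z_k,\nabla\psi\rangle\partial_jz_i-\langle\partial_j(\psi A)\nabla z_i,\nabla z_k\rangle\Bigr)\equiv0 .
\end{align*}

\emph{Conclusion.} Applying the two relations alternately,
\[
T_{ijk}\equiv T_{jik}\equiv-T_{kij}\equiv-T_{ikj}\equiv T_{jki}\equiv T_{kji}\equiv-T_{ijk},
\]
so $T_{ijk}=O(N^2)$. On $B_r$ we have $\tilde b=V+w-\frac h2\dv A$. Therefore~\eqref{eq:w} gives
\[
\int\psi\,w_k=\int\psi\,g_k-\int z_k\,\mathcal A\psi+\int z_k\dv(\psi V)-\sum_jT_{jjk}+\frac h2\int\psi\,\langle\dv A,\nabla z_k\rangle ,
\]
where $g_k$ is the $k$-th component of $g$. The first three terms are $O(\eps)$ by~\eqref{eq:corrector}, the fourth is $O(N^2)$, and the last is $O(hN)$.
\end{proof}

\subsection{Proof of the lower bounds (i) and (ii)}\label{sec:i-ii}

\begin{proof}[Proof of (i)]
Choose indices $j,k$ and $\psi\in\mathcal C_c^\infty(B_r)$ with $\int\psi\,\Theta_{kj}\neq0$. Since $b$ is a gradient on $B_r$, the identity~\eqref{eq:curl} gives
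\[
\int(\partial_j\psi\,w_k-\partial_k\psi\,w_j)=\int\psi\,(\partial_jV_k-\partial_kV_j)=-\frac{h^2}6\int\psi\,\Theta_{kj}+O(h^3).
\]
Lemma~\ref{lem:cancel}, applied to $\partial_j\psi$ and $\partial_k\psi$, yields $h^2\le C(N^2+hN)$. Hence $N\ge ch$, and one of the two terms on the right-hand side of~\eqref{eq:energy} is at least $ch^2$. In either case,
\begin{equation}\label{eq:product}
\eps\ge\frac{c\,h^3}{h+\|w\|_{L^1}} .
\end{equation}
Since $w$ is bounded, this implies $\eps\ge ch^3$, and thus $\Err\ge\eps/2$ for small $h$. Finally, $\|w\|_{L^1}\le C(h+\|\nabla G-\nabla F\|_{L^1(\B)})$ by~\eqref{eq:V}, which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
The matrix $\nabla^2G+\Lambda I_d$ is positive semidefinite, so its norm is at most its trace $\Delta G+d\Lambda$. Integrate this inequality against a nonnegative cutoff function supported in $B_{3r}$ and equal to $1$ on $B_{2r}$. An integration by parts and~\eqref{eq:localbound} give $\int_{B_{2r}}|\nabla^2G|\le C\Lambda$. Hence $\|Dw\|_{L^1}\le C\Lambda$.

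Let $\phi_\ell$ be a standard mollifier at scale $\ell=h/\sqrt\Lambda$. Then $\|w-\phi_\ell*w\|_{L^1}\le C\ell\Lambda$. Moving $\mathcal A$ onto the mollifier gives $\|\phi_\ell*\mathcal Az\|_{L^1}\le Ch\eps/\ell^2$. By~\eqref{eq:w},
\[
\|w\|_{L^1}\le C\Bigl(h\sqrt\Lambda+\frac{\eps\Lambda}h+N\Bigr).
\]
Since $\Err\ge\eps/2$, we may assume that $\eps\le h^2/\sqrt\Lambda$. Then $\eps\Lambda/h\le h\sqrt\Lambda$, and~\eqref{eq:energy} gives $N^2\le C(h^2+h\|w\|_{L^1})$. Young's inequality now yields $\|w\|_{L^1}\le Ch\sqrt\Lambda$, and (ii) follows from~\eqref{eq:product}.
\end{proof}

\subsection{Convex modified objective functions}

The proof of (ii) used the hypotheses on $G$ only in $B_{4r}$. Statement (iii) therefore follows from the next lemma and from that proof, with $\Lambda=1$ and a larger $K$. Here we work with the original equation, and not with its periodic version.

\begin{lemma}
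If $(-\nabla G,\Sigma)$ is $K$-admissible, $G$ is convex and $\Err(-\nabla G,\Sigma)\le h^2$, then $|\nabla G|\le C$ on $B_{4r}$.
\end{lemma}

\begin{proof}
Let $x_0\in B_{4r}$ with $M=|\nabla G(x_0)|>0$, and let $x=x_0+r\nabla G(x_0)/M\in\B$. For $\lambda\ge G(x_0)$, let $\Pi_\lambda$ be the projection onto the closed convex set $\{G\le\lambda\}$, and let $\Psi_\lambda(y)=|y-\Pi_\lambda y|^2$. The gradient $\nabla\Psi_\lambda(y)=2(y-\Pi_\lambda y)$ is $2$-Lipschitz continuous, and convexity gives $\langle\nabla G,\nabla\Psi_\lambda\rangle\ge2(G-\lambda)_+$. It\^o's formula, applied after mollification and localization, gives for all $y\in\R^d$
\begin{equation}\label{eq:dist}
\E[\Psi_\lambda(Y_y(t))]+2\,\E\int_0^t\bigl(G(Y_y(s))-\lambda\bigr)_+ds\le\Psi_\lambda(y)+Cht .
\end{equation}
Let $t\in(0,1]$ and $\lambda_1=G(x_0)+Mr/4$, and let $\tau$ be the hitting time of $\{G\le\lambda_1\}$ by $Y_x$. With $\lambda=G(x_0)$, the bound~\eqref{eq:dist} gives $\PP(\tau>t)\le C/(Mt)$. With $\lambda=\lambda_1$ and the strong Markov property, it gives $\E[\Psi_{\lambda_1}(Y_x(t))\mathbf 1_{\tau\le t}]\le Ch$. By convexity, $\{G\le\lambda_1\}$ lies in the half-space $\{y:\langle\nabla G(x_0),y-x_0\rangle\le Mr/4\}$, which is at distance $3r/4$ from $x$. Consequently
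\begin{equation}\label{eq:escape}
\PP\bigl(|Y_x(t)-x|\le r/2\bigr)\le\frac C{Mt}+Ch .
\end{equation}

The function $\varphi(y)=\chi(y)(1-4|y-x|^2/r^2)$ is a linear combination of the $\varphi_\alpha$ with bounded coefficients. It equals $1$ at $x$ and is at most the indicator function of $\{|y-x|\le r/2\}$. By Lemma~\ref{lem:u}, there is $t_1\in(0,1]$, independent of $h$ and $x$, such that $\E[\varphi(X_n^x)]\ge3/4$ for $nh\le t_1$. Since $\Err\le h^2$, the probability in~\eqref{eq:escape} is at least $1/2$ at a grid time $t\in[t_1/2,t_1]$. Hence $M\le C$.
\end{proof}

This completes the proof of Theorem~\ref{theo:1}.

\section{Proof of Theorem~\ref{theo:2}}\label{sec:proof2}

For a general drift the cancellation above is not available. We test~\eqref{eq:corrector} against a density which is adapted to $L$ instead. For (i), choose $\bar x\in\B$ with $D^3F(\bar x)\ne0$. For (ii), any $\bar x\in\B$ will do.

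We use the periodic coefficients of Section~\ref{sec:local}. Integrals are taken over the corresponding torus with its normalized Lebesgue measure, and $L^*$ is the adjoint of $L$. For $\tau\in(0,1)$, let $m$ solve
\begin{equation}\label{eq:m}
m-\tau L^*m=1 .
\end{equation}
This is the density of the diffusion started from the uniform law, at an independent exponential time with mean $\tau$. It is smooth and positive, and $\int m=1$.

\begin{lemma}\label{lem:m}
For fixed $\rho,\psi\in\mathcal C_c^\infty(B_{2r})$ and $1\le|\beta|\le3$, one has
\[
\Bigl|\int\rho\,c_\beta\,m\Bigr|\le\frac{C\eps}\tau,\qquad\Bigl|\int\psi\,m-\int\psi\Bigr|\le C\tau ,
\]
with $C$ independent of $\tau$.
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:m} by $\log m$ and integrate. Since $(m-1)\log m\ge0$,
\[
\frac h2\int\frac{\langle A\nabla m,\nabla m\rangle}m\le\int\tilde b\cdot\nabla m\le C\int|\nabla m| .
\]
By the Cauchy--Schwarz inequality, the left-hand side is at least $ch(\int|\nabla m|)^2$. Hence $h\int|\nabla m|\le C$. Testing~\eqref{eq:corrector} against $m$ now gives
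\[
\int\rho\,c_\beta\,m=-\frac1\tau\int z\,(m-1)+\int g_0\,m-h\int g_1\cdot\nabla m=O(\eps/\tau).
\]
The second bound follows from $\int\psi\,(m-1)=\tau\int m\,L\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:2}]
Fix a nonnegative $\rho_0\in\mathcal C_c^\infty(B_{2r})$ with $\rho_0(\bar x)>0$.

For (i), Lemma~\ref{lem:coeff} provides $\beta$ with $|\beta|=3$ and $\Gamma_\beta(\bar x)\ne0$, and we have $c_\beta=-h^4\Gamma_\beta$. Apply Lemma~\ref{lem:m} with $\rho=\rho_0\Gamma_\beta$ and $\psi=\rho_0\Gamma_\beta^2$. Fix $\tau$, independently of $h$, so small that $\int\psi\,m\ge\frac12\int\psi>0$. The first bound of the lemma then gives $h^4\le C\eps$.

For (ii), the identity~\eqref{eq:abar} shows that on $B_{2r}$ the coefficients of $\partial_1^2,\dots,\partial_d^2$ in $L-\Lb$ add up to
\[
\frac h2\Tr(a-\overline a)=-\frac{h^2}2\Tr(Ha)+O(h^3)\le-ch^2 .
\]
Lemma~\ref{lem:m} with $\rho=\psi=\rho_0$ and a small fixed $\tau$ gives $h^2\le C\eps$.

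Both claims follow, since $\eps=\Err+h^5$.
\end{proof}

\section{Proof of Theorem~\ref{theo:3}}\label{sec:proof3}

Fix $\varphi\in\Pol$ and let $u$ be given by Lemma~\ref{lem:u}. For each pair $(b,\Sigma)$ we exhibit an approximate solution of its Kolmogorov equation which is close to $u$. The pairs themselves do not depend on $\varphi$.

\subsection{A criterion for uniform accuracy}

\begin{lemma}\label{lem:verif}
Suppose that $b-f$ and $\Sigma$ are bounded on $\R^d$ by a constant, and that $\theta\ge h^5$. Let $U$ be a smooth function whose gradient grows at most polynomially in $x$, locally uniformly in $t$. If
\[
|U-u|+|(L-\partial_t)U|\le C\theta e^{-\mu t/2}(1+|x|)^p ,
\]
then~\eqref{eq:accuracy} holds for $\varphi$.
\end{lemma}

\begin{proof}
We have $\langle b(y),y-x^\star\rangle\le-\frac\mu2|y-x^\star|^2+C$. By It\^o's formula, the solutions are global and $\sup_t\E[|Y_x(t)|^p]\le C_p(1+|x|)^p$ for all $p\ge1$. Moreover
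\[
\E[U(0,Y_x(t))]-U(t,x)=\int_0^t\E\bigl[(L-\partial_t)U(t-s,Y_x(s))\bigr]\,ds .
\]
Thus $|\E[\varphi(Y_x(t))]-u(t,x)|\le C\theta(1+|x|)^p$ for all $t\ge0$, and we conclude with~\eqref{eq:expansion}.
\end{proof}

The corrections to $F$, $f$ and $a$ grow polynomially, so we cut them off with $\chi_h(x)=\chi(h^\nu x)$. Only finitely many functions $\psi\in\Pol$ occur in them. We fix $\nu>0$ so small that, for each of these, $h\chi_h\psi$ and its derivatives of order at most two are $O(\sqrt h)$ on $\R^d$. Since $|x|\ge h^{-\nu}$ on the support of $1-\chi_h$, we have $(1-\chi_h)\OO(1)=\OO(h^5)$. The cutoff therefore does not affect any of the orders below.

\subsection{Proof of (i) and (iii)}

In these cases we apply Lemma~\ref{lem:verif} with $U=u$.

For (iii), take $b=f+\chi_h(V-f)$ and $\Sigma=\bigl(a+\chi_h(\overline a-a)\bigr)^{1/2}$. Then $(L-\Lb)u=\OO(h^4)$.

For the first pair in (i), take $G=F+\frac h4\chi_h|\nabla F|^2$. Lemma~\ref{lem:coeff} gives $(L-\Lb)u=\OO(h^2)$.

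If $\Theta=0$ on $\R^d$, the field $H^2\nabla F$ has a symmetric Jacobian matrix, so it equals $\nabla F_3$ for some $F_3\in\Pol$. Take $\Sigma=\sigma^h$ and
\[
G=F+\chi_h\Bigl(\frac h4|\nabla F|^2+h^2F_2+\frac{h^2}6F_3\Bigr).
\]
Since $\sigma^h(\sigma^h)^\star=\overline a+O(h^2)$, Lemma~\ref{lem:coeff} gives $(L-\Lb)u=\OO(h^3)$.

In the three cases, admissibility and the stated bounds on $b$, $Db$ and $\nabla^2G$ follow from the choice of $\nu$.

\subsection{Proof of (ii)}

\emph{Step 1: the modified objective function.} Let $(\mathbf e_i)$ be the canonical basis. The index $k$ ranges over the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ with $i<j$. Let $Q=\kappa I_d-\frac16H^2$ and $\kappa_1=1+\sup|H|^2$, and define
\[
s_{\mathbf e_i\pm\mathbf e_j}=\kappa_1\pm\tfrac12Q_{ij},\qquad s_{\mathbf e_i}=Q_{ii}-2(d-1)\kappa_1 .
\]
Then $Q=\sum_ks_k\,kk^\star$. We fix the constant $\kappa$ so large that $s_k\ge1$ on $\R^d$ for every $k$. With $A=\sigma^h(\sigma^h)^\star$, set
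\[
n_k=\frac12\langle Ak,k\rangle,\qquad\omega_k=\frac{n_k\sqrt{2s_k}}{|k|},\qquad\omega(x,y)=\sum_k\omega_k(x)\cos(k\cdot y).
\]
The function $\omega$ and all its derivatives are bounded uniformly in $h$. Define
\[
G_0=F+\chi_h\Bigl(\frac h4|\nabla F|^2+h^2F_2+\kappa h^2F\Bigr),\qquad G(x)=G_0(x)+h^2\omega\Bigl(x,\frac x{h\eta}\Bigr).
\]
The last term has gradient $O(h/\eta)$ and Hessian $O(\eta^{-2})$. This gives the bounds stated in (ii). Since $\eta\ge h$, it also shows that $\nabla G-\nabla F$ is bounded on $\R^d$.

Let $b_0=-\nabla G_0$ and $L^0=b_0\cdot\nabla_x+\frac h2A:\nabla_x^2$. Lemmas~\ref{lem:coeff} and~\ref{lem:u} give
\begin{equation}\label{eq:L0}
(L^0-\partial_t)u=h^2\langle Qb_0,\nabla u\rangle+\OO(h^3).
\end{equation}
We show that the oscillations cancel the term of order $h^2$.

\emph{Step 2: two-scale correctors.} Let $\Omega=\nabla_y\omega+h\eta\nabla_x\omega$, so that $-\nabla G=b_0-\frac h\eta\Omega$ at $y=x/(h\eta)$. On functions of $(t,x,y)$ evaluated at this value of $y$, the operator $L-\partial_t$ acts as $\frac1{h\eta^2}(\mathcal M+h\mathcal K)$, where
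\begin{align*}
\mathcal M&=\tfrac12A:\nabla_y^2+\eta\,b_0\cdot\nabla_y,\\
\mathcal K&=-\Omega\cdot\nabla_y+\eta\,A:\nabla_x\nabla_y-h\eta\,\Omega\cdot\nabla_x+\eta^2(L^0-\partial_t).
\end{align*}
Let $[\,\cdot\,]$ denote the mean with respect to $y$. For $l\in\mathbb Z^d\setminus\{0\}$, the operator $\mathcal M$ multiplies $e^{il\cdot y}$ by $-\frac12\langle Al,l\rangle+i\eta\,l\cdot b_0$, whose modulus is bounded from below. So $\mathcal M$ is invertible on trigonometric polynomials in $y$ with mean zero, and for a fixed degree its inverse preserves the classes $\OO(\theta)$. Define
\[
U_1=\mathcal M^{-1}(\Omega\cdot\nabla u),\qquad U_{j+1}=-\mathcal M^{-1}\bigl(\mathcal KU_j-[\mathcal KU_j]\bigr)\quad(j=1,2).
\]
These are real trigonometric polynomials of bounded degree, and they are $\OO(1)$. Let
\[
U=u+h^2\eta\,(U_1+hU_2+h^2U_3).
\]
Since $(L-\partial_t)u=(L^0-\partial_t)u-\frac h\eta\Omega\cdot\nabla u$, we obtain the exact identity
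\begin{equation}\label{eq:residual}
(L-\partial_t)U=(L^0-\partial_t)u+\frac{h^2}\eta[\mathcal KU_1]+\frac{h^3}\eta[\mathcal KU_2]+\frac{h^4}\eta\mathcal KU_3 .
\end{equation}

\emph{Step 3: the two means.} Expanding the multiplier of $\mathcal M^{-1}$ in $\eta$ and using $h\le\eta$, we find
\[
U_1=\sum_k\omega_k\,(k\cdot\nabla u)\Bigl(\frac{\sin(k\cdot y)}{n_k}+\eta\,\frac{k\cdot b_0}{n_k^2}\cos(k\cdot y)\Bigr)+\OO(\eta^2).
\]
The term $A:\nabla_x\nabla_yU_1$ has mean zero, and the vectors $k$ are distinct up to sign. Hence
\begin{align*}
[\mathcal KU_1]&=-[\nabla_y\omega\cdot\nabla_yU_1]+\OO(\eta^2)\\
&=-\eta\sum_k\frac{\omega_k^2|k|^2}{2n_k^2}(k\cdot b_0)(k\cdot\nabla u)+\OO(\eta^2)=-\eta\,\langle Qb_0,\nabla u\rangle+\OO(\eta^2).
\end{align*}
Next, the operators $\nabla_y\omega\cdot\nabla_y$ and $(A:\nabla_y^2)^{-1}$ preserve odd functions of $y$. Since $U_1$ is odd up to $\OO(\eta)$, the same holds successively for $\mathcal KU_1$, $U_2$ and $\mathcal KU_2$. Thus $[\mathcal KU_2]=\OO(\eta)$.

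\emph{Conclusion.} Insert these two estimates and~\eqref{eq:L0} into~\eqref{eq:residual}. The terms $h^2\langle Qb_0,\nabla u\rangle$ cancel. As a function of $(t,x,y)$, what remains is $\OO(h^2\eta+h^3+h^4/\eta)=\OO(h^2\eta)$. We also have $U-u=\OO(h^2\eta)$. Lemma~\ref{lem:verif}, applied to $U(t,x,x/(h\eta))$ with $\theta=h^2\eta$, completes the proof of Theorem~\ref{theo:3}. \qed

\appendix

\section{Proof of Lemma~\ref{lem:u}}\label{app}

\emph{Derivatives of the gradient flow.} Let $\mathcal X_x$ solve $\mathcal X'=f(\mathcal X)$ with $\mathcal X_x(0)=x$, so that $|\mathcal X_x(t)-x^\star|\le|x-x^\star|$. Its first derivatives in $x$ solve $\xi'=-H(\mathcal X_x)\xi$ and are bounded by $e^{-\mu t}$. A derivative of higher order solves the same equation with zero initial value and a source term. This term is a sum of bounded multilinear maps, each applied to at least two derivatives of lower order. By induction it is $O(e^{-2\mu t})$. Hence every derivative of positive order of $x\mapsto\mathcal X_x(t)$ is $O(e^{-\mu t})$, uniformly in $x$.

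\emph{Construction of $u$.} Since $L_0=f\cdot\nabla$, the functions
\[
u_0(t,x)=\varphi(\mathcal X_x(t)),\qquad u_j(t,x)=\sum_{i=1}^j\int_0^t(L_iu_{j-i})\bigl(s,\mathcal X_x(t-s)\bigr)\,ds\quad(1\le j\le4)
\]
satisfy $\partial_tu_j=\sum_{i=0}^jL_iu_{j-i}$. The operators $L_i$ have coefficients in $\Pol$ and no term of order zero. By the chain rule and induction on $j$, every spatial derivative of positive order of $u_j$ is bounded by $C(1+t)^je^{-\mu t}(1+|x|)^p$. The equations give the same bounds for the derivatives which involve $t$. Hence $\nabla u=\OO(1)$ and
\[
\partial_tu-\Lb u=-\sum_{i,j\le4,\ i+j\ge5}h^{i+j}L_iu_j=\OO(h^5).
\]

\emph{One step of the scheme.} Let $\Delta(t,x)=\E[u(t,X_1^x)]-u(t+h,x)$. For fixed $(t,x)$, this is a smooth function of $h\in[0,1]$. As formal series, $S_h=e^{h\Lb}$ and $e^{h\partial_t}u=e^{h\Lb}u$ modulo $h^6$. So the Taylor coefficients of $\Delta$ at $h=0$ vanish up to order five. Its sixth derivative in $h$ involves only derivatives of positive order of the $u_j$, multiplied by polynomials in $h$, $f(x)$ and $\gamma_1$. Therefore
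\[
|\Delta(t,x)|\le Ch^6e^{-\mu t/2}(1+|x|)^p .
\]

\emph{Summation.} For small $h$ we have $|x+hf(x)-x^\star|\le(1-\mu h)|x-x^\star|$. Minkowski's inequality gives $\|X_{n+1}^x-x^\star\|_{L^p}\le(1-\mu h)\|X_n^x-x^\star\|_{L^p}+C_ph$, and thus $\sup_n\E[|X_n^x|^p]\le C_p(1+|x|)^p$. The estimate~\eqref{eq:expansion} now follows from the telescoping identity
\[
\E[\varphi(X_n^x)]-u(nh,x)=\sum_{k=0}^{n-1}\E\bigl[\Delta\bigl((n-k-1)h,X_k^x\bigr)\bigr]
\]
and from $\sum_{k\ge0}e^{-\mu kh/2}\le C/h$. \qed

\end{document}
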